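# A SHORT PROOF OF THE KUHN-TUCKER CONDITIONS FOR PARTIALLY CALM BILEVEL PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

Ye and Zhu obtained necessary conditions of Kuhn-Tucker type for a smooth, partially calm bilevel programming problem, assuming interiority conditions and the absence of abnormal multipliers at the lower level solutions. We derive these conditions from the smooth Fritz-John rule and the separation of two compact convex sets. No generalized gradient, sensitivity theorem or continuity property of the value function is used. We assume restricted inf-compactness of the lower level problem. The original statement omits this hypothesis, but the original proof relies on it, and a polynomial example shows that the theorem is false without it.

KEY WORDS: Bilevel programming problems, partial calmness, value function, Fritz-John rule, separation.

Mathematics Subject Classification 2020:
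Primary: 90C46; Secondary: 90C31.

## 1. INTRODUCTION

Consider a *leader* who announces a decision $x\in X\subset R^n$ and a *follower* who answers with a solution $y$ of

$$(P_x)\qquad \min\ f(x,y)\quad\text{s.t.}\quad h(x,y)=0,\quad g(x,y)\le 0,\quad y\in Y.$$

Write $S(x)$ for the solution set of $(P_x)$. If ties are resolved in the leader's favour, the leader has to solve the *bilevel programming problem*

$$\text{BLPP}\qquad \min\ F(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in S(x).$$

Throughout, $F,f:R^{n+m}\to R$, $h:R^{n+m}\to R^c$ and $g:R^{n+m}\to R^d$ are of class $C^1$, the sets $X$ and $Y\subset R^m$ are closed, and $c$ or $d$ may be zero. Put

$$C:=\{(x,y)\in R^n\times Y: h(x,y)=0,\ g(x,y)\le0\},\qquad V(x):=\inf\{f(x,y):(x,y)\in C\}.$$

The set $C$ is closed, and the *value function* $V$ may take the values $\pm\infty$. Following Outrata [12], one can rewrite BLPP as the single level problem

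$$\text{SLPP}\qquad \min\ F(x,y)\quad\text{s.t.}\quad f(x,y)-V(x)=0,\quad (x,y)\in C,\quad x\in X.$$

The main theorem of Ye and Zhu [15, Theorem 3.1] gives Kuhn-Tucker conditions at a solution where SLPP is partially calm, under the interiority and multiplier assumptions (A1) and (A2) of §2. Their proof takes the Lipschitz continuity of $V$ and an estimate of its generalized gradient from Clarke's sensitivity theorem [3, Theorem 6.5.2], and then applies a nonsmooth multiplier rule. Dempe, Dutta and Mordukhovich [4] follow a similar plan with limiting subgradients. The self-contained account in [11] first develops the extremal principle, sum rules and subgradient estimates for value functions. See [14] for a survey. In all of these derivations most of the work lies in the sensitivity analysis of $V$.

Clarke's theorem rests on a compactness hypothesis [3, Hypothesis 6.5.1] which is not repeated in [15]. Its form for $(P_x)$ is now called *restricted inf-compactness* ([7, Definition 3.8], [14, Definition 11]) and appears below as (A3). The theorem of [15] is false if this hypothesis is left out. The aim of this paper is to prove the full theorem, with (A3) restored and no other addition, by smooth arguments only.

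The idea is as follows. The Kuhn-Tucker conditions say that two compact convex sets $A$ and $B$ of Lagrangian gradients meet. If they do not, a separating hyperplane supplies a direction $\xi$ and a slope $\gamma$. We restrict $x$ to the ray $x^*+t\xi$, treat $t$ as one more *decision variable*, and subtract $\gamma t$ from the objective. The resulting programs are smooth. The Fritz-John rule, applied once at $t=0$ and once at $t>0$, contradicts the separation.

Several ingredients have precedents. The two applications of the rule yield, in effect, the upper and lower bounds of Gauvin and Dubeau [6] for Dini derivatives of a value function. This is the closest earlier result, and we claim no novelty for the bounds. They are usually obtained from a stability theorem for the feasible set and duality for a linearized problem (see [2, Theorem 4.26] and [1]). Neither is needed here. Convex hulls of lower level Lagrangian gradients, built from Fritz-John multipliers, occur in generalized semi-infinite programming [8], [13]. Flegel and Kanzow [5] replaced nonsmooth analysis by the Fritz-John rule for problems with equilibrium constraints. Minimizing a tilted function over a segment is the device behind the mean value theorem and its nonsmooth versions [16]. Our contribution is the short proof obtained by combining these ideas, which we have not seen elsewhere.

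In §2 we apply the Fritz-John rule along a ray. In §3 we prove the theorem. In §4 we show that (A3) cannot be deleted.

## 2. CONDITIONS OF FRITZ-JOHN TYPE ALONG A RAY

We use only two classical results.

* *The Fritz-John rule* ([9]; see [10] for an elementary proof). Let $\bar z$ be a local minimizer of $q_0$ subject to finitely many constraints $q_i=0$ or $q_i\le0$, where all functions are $C^1$ on a Euclidean space. Then $\sum_{i\ge0}\alpha_i\nabla q_i(\bar z)=0$ for some numbers $\alpha_i$, not all zero, with $\alpha_0\ge0$, and with $\alpha_i\ge0$ and $\alpha_iq_i(\bar z)=0$ for every inequality constraint.
* *Elementary convexity in $R^n$.* Disjoint compact convex sets can be strictly separated. The convex hull of a compact set is compact, and each of its points is a convex combination of $n+1$ points of the set.

For a $C^1$ function $\phi:R^{n+m}\to R$ and $p=(\lambda,v,\pi)\in R^{1+c+d}$, let

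$$L_\phi(x,y;p):=\lambda\phi(x,y)+\langle v,h(x,y)\rangle+\langle\pi,g(x,y)\rangle .$$

We call $p\neq0$ a *$\phi$-multiplier* at $(x,y)\in C$ if

$$\nabla_yL_\phi(x,y;p)=0,\qquad\lambda\ge0,\qquad\pi\ge0,\qquad\langle\pi,g(x,y)\rangle=0. \tag{1}$$

The relations (1) are preserved under positive scaling of $p$ and under limits in $(x,y,p)$. When $\lambda=0$ they do not involve $\phi$, and the multiplier is called *abnormal*.

Fix $x^*$ with $S(x^*)\ne\varnothing$. In this section we assume the following.

**(A1)** $x^*\in\operatorname{int}X$ and $S(x^*)\subset\operatorname{int}Y$.

**(A2)** There is no abnormal multiplier at $(x^*,y)$ for any $y\in S(x^*)$.

**(A3)** There are a compact set $K$ and $\varepsilon>0$ such that $S(x)\cap K\neq\varnothing$ whenever $\|x-x^*\|<\varepsilon$ and $V(x)<V(x^*)+\varepsilon$.

Given (A1), assumption (A2) is the condition written $M^0_{x^*}S(x^*)=\{0\}$ in [15]. Assumption (A3) holds, for instance, when $Y$ is compact. For $T\subset S(x^*)$ define

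$$D_\phi(T):=\{\nabla_xL_\phi(x^*,y;1,v,\pi):\ y\in T,\ (1,v,\pi)\text{ is a $\phi$-multiplier at }(x^*,y)\}.$$

**Lemma 2.1:** *Under* (A2), *the set $D_\phi(T)$ is compact if $T$ is compact, and convex if $T$ is a singleton.*

**Proof:** The pairs $(y,p)$ with $y\in T$ and $p$ a $\phi$-multiplier of norm one at $(x^*,y)$ form a compact set, on which $\lambda>0$ by (A2). Its image under the continuous map $\lambda^{-1}\nabla_xL_\phi(x^*,y;p)$ is $D_\phi(T)$. For fixed $y$ and $\lambda=1$, the relations (1) define a convex set of pairs $(v,\pi)$, and $D_\phi(\{y\})$ is an affine image of it. ■

Now fix $\xi\in R^n$ and $\gamma\in R$, and write $x(t):=x^*+t\xi$. For $\tau>0$ consider the following program in the variables $(t,y)$:

$$P(\phi,\tau)\qquad\min\ \phi(x(t),y)-\gamma t\quad\text{s.t.}\quad (x(t),y)\in C,\quad 0\le t\le\tau .$$

**Lemma 2.2:** *Let $(t,y)$ be a local solution of $P(\phi,\tau)$ with $y\in\operatorname{int}Y$. Then some $\phi$-multiplier $p=(\lambda,v,\pi)$ of norm one at $(x(t),y)$ satisfies*

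$$\langle\nabla_xL_\phi(x(t),y;p),\xi\rangle\ \begin{cases}\ge\lambda\gamma&\text{if }t=0,\\ \le\lambda\gamma&\text{if }t>0.\end{cases}$$

**Proof:** The constraint $y\in Y$ can be ignored locally. The Fritz-John rule gives $p$ and $\alpha,\beta\ge0$, not all zero, such that (1) holds at $(x(t),y)$ and

$$\langle\nabla_xL_\phi(x(t),y;p),\xi\rangle-\lambda\gamma=\alpha-\beta,\qquad\alpha t=0,\qquad\beta(t-\tau)=0.$$

If $t=0$ then $\beta=0$, and if $t>0$ then $\alpha=0$. This gives the inequalities. In either case $p=0$ would force $\alpha=\beta=0$, so $p$ can be normalized. ■

**Proposition 2.1:** *Assume* (A1)–(A3). *Suppose that there are positive numbers $\tau_k\to0$ with*

$$V(x(\tau_k))-\gamma\tau_k<V(x^*). \tag{2}$$

*Then $\langle b,\xi\rangle\le\gamma$ for some $b\in D_f(S(x^*)\cap K)$.*

**Proof:** We may assume that $\tau_k\|\xi\|<\varepsilon$ and $\tau_k|\gamma|<\varepsilon$. By (2), the program $P(f,\tau_k)$ has feasible points $(t,y)$ with objective value below $V(x^*)$. At any such point $V(x(t))<V(x^*)+\varepsilon$. By (A3) we can therefore replace $y$ with an element of $S(x(t))\cap K$, and this does not increase the objective. So the infimum of $P(f,\tau_k)$ equals its infimum over the nonempty compact set of feasible points with $y\in K$.

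Hence $P(f,\tau_k)$ has a global solution $(t_k,y_k)$ with $y_k\in K$, and

$$f(x(t_k),y_k)-\gamma t_k<V(x^*). \tag{3}$$

By the definition of $V(x^*)$, this forces $t_k>0$.

Along a subsequence, $y_k\to\bar y\in K$. Since $C$ is closed and $t_k\to0$, (3) shows that $\bar y\in S(x^*)$. By (A1), $y_k\in\operatorname{int}Y$ for large $k$, so Lemma 2.2 provides $f$-multipliers $p_k$ of norm one at $(x(t_k),y_k)$ satisfying the inequality for $t>0$. A cluster point $p=(\lambda,v,\pi)$ of $(p_k)$ is an $f$-multiplier at $(x^*,\bar y)$ with

$$\langle\nabla_xL_f(x^*,\bar y;p),\xi\rangle\le\lambda\gamma .$$

By (A2), $\lambda>0$. Take $b=\lambda^{-1}\nabla_xL_f(x^*,\bar y;p)$. ■

## 3. CONDITIONS OF KUHN-TUCKER TYPE FOR THE BILEVEL PROBLEM

We recall the constraint qualification of [15, Definition 3.1].

**Definition 3.1:** SLPP *is partially calm at a solution $(x^*,y^*)$, with constant $\mu>0$, if for some $\delta>0$ the inequality*

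$$F(x,y)-F(x^*,y^*)+\mu|u|\ge0$$

*holds whenever $(x,y)\in C$, $x\in X$, $\|(x,y)-(x^*,y^*)\|<\delta$, $|u|<\delta$ and $f(x,y)-V(x)+u=0$.*

**Theorem 3.1:** *Let $(x^*,y^*)$ be a solution of* BLPP *at which* SLPP *is partially calm with constant $\mu>0$, and assume* (A1)–(A3). *Then there are $s\in R^c$, $r\in R^d$ and, for $i=1,\dots,n+1$, points $y_i\in S(x^*)$, vectors $v_i\in R^c$, $\pi_i\in R^d$ and weights $\theta_i\ge0$ with $\sum_i\theta_i=1$, such that*

$$\begin{aligned}0={}&\nabla_xF(x^*,y^*)+\nabla_xh(x^*,y^*)^{\mathrm T}s+\nabla_xg(x^*,y^*)^{\mathrm T}r+\mu\nabla_xf(x^*,y^*)\\&-\mu\sum_i\theta_i\big(\nabla_xf(x^*,y_i)+\nabla_xh(x^*,y_i)^{\mathrm T}v_i+\nabla_xg(x^*,y_i)^{\mathrm T}\pi_i\big),\end{aligned}\tag{4}$$

$$\begin{gathered}0=\nabla_yF(x^*,y^*)+\nabla_yh(x^*,y^*)^{\mathrm T}s+\nabla_yg(x^*,y^*)^{\mathrm T}r+\mu\nabla_yf(x^*,y^*),\\ r\ge0,\qquad\langle r,g(x^*,y^*)\rangle=0,\end{gathered}\tag{5}$$

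$$\begin{gathered}0=\nabla_yf(x^*,y_i)+\nabla_yh(x^*,y_i)^{\mathrm T}v_i+\nabla_yg(x^*,y_i)^{\mathrm T}\pi_i,\\ \pi_i\ge0,\qquad\langle\pi_i,g(x^*,y_i)\rangle=0.\end{gathered}\tag{6}$$

**Proof:** Put $G:=f+\mu^{-1}(F-F(x^*,y^*))$. Then $G(x^*,y^*)=V(x^*)$, and

$$V(x)\le G(x,y)\quad\text{for all }(x,y)\in C\text{ near }(x^*,y^*). \tag{7}$$

Indeed, such points have $x\in X$ by (A1). If $f(x,y)-V(x)<\delta$, then (7) is Definition 3.1 with $u=V(x)-f(x,y)\le0$. Otherwise $V(x)\le f(x,y)-\delta\le G(x,y)$ by the continuity of $F$.

Since $S(x^*)$ is closed, Lemma 2.1 shows that

$$A:=D_G(\{y^*\}),\qquad B:=\operatorname{co}D_f(S(x^*)\cap K)$$

are compact and convex. Suppose that they are disjoint. Then there are $\xi\in R^n$ and $\gamma\in R$ such that

$$\langle a,\xi\rangle<\gamma<\langle b,\xi\rangle\qquad\forall a\in A,\ \forall b\in B. \tag{8}$$

(Should one of the sets be empty, take $\xi=0$ and $\gamma=\pm1$.)

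The point $(0,y^*)$ is not a local solution of $P(G,1)$, for otherwise Lemma 2.2 and (A2) would give $a\in A$ with $\langle a,\xi\rangle\ge\gamma$. So $P(G,1)$ has feasible points $(\tau_k,w_k)\to(0,y^*)$ with strictly smaller objective value. For large $k$, (7) yields

$$V(x(\tau_k))-\gamma\tau_k\le G(x(\tau_k),w_k)-\gamma\tau_k<G(x^*,y^*)=V(x^*).$$

In particular $\tau_k>0$. Proposition 2.1 now gives $b\in B$ with $\langle b,\xi\rangle\le\gamma$, which contradicts (8).

Thus $A$ and $B$ have a common point. That is,

$$\nabla_xL_G(x^*,y^*;1,v,\pi)=\sum_{i=1}^{n+1}\theta_i\nabla_xL_f(x^*,y_i;1,v_i,\pi_i)$$

for some $G$-multiplier $(1,v,\pi)$ at $(x^*,y^*)$, convex weights $\theta_i$, points $y_i\in S(x^*)$ and $f$-multipliers $(1,v_i,\pi_i)$ at $(x^*,y_i)$. Set $s=\mu v$ and $r=\mu\pi$. After multiplication by $\mu$, this equation is (4) and the relations (1) for $G$ are (5). The relations (1) for $f$ are (6). ■

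**Remark 3.1:** Conditions (4)–(6) are the conclusion of [15, Theorem 3.1]. In the notation of that paper, $\lambda=1$, $I=n+1$, $J=1$ and $\lambda_{i1}=\theta_i$. No convexity, uniqueness of lower level solutions or uniqueness of multipliers has been assumed.

**Remark 3.2:** Suppose that $S$ is inner semicontinuous at $(x^*,y^*)$, in the sense that $\operatorname{dist}(y^*,S(x))\to0$ as $x\to x^*$. Then (A3) holds with $K$ the closed unit ball about $y^*$. In the proof of Proposition 2.1, $y_k$ may be exchanged for any other element of $S(x(t_k))$, so we can arrange that $\bar y=y^*$. The proof of Theorem 3.1 then works with the compact convex set $B=D_f(\{y^*\})$ and gives (4)–(6) with the single point $y_1=y^*$. Conditions of this form are due to Dempe, Dutta and Mordukhovich [4].

## 4. THE ROLE OF RESTRICTED INF-COMPACTNESS

The following example satisfies every hypothesis printed in [15, Theorem 3.1], and its lower level problem is solvable for every $x$. The conclusion nevertheless fails.

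**Example 4.1:** Let $n=m=1$, $c=d=0$, $X=[-1,1]$, $Y=R$ and

$$F(x,y)=x+x^2y^2,\qquad f(x,y)=y^2(1-xy)^2-x^2y^2 .$$

Since $f(0,y)=y^2$, we have $S(0)=\{0\}$ and $V(0)=0$. Thus (A1) holds at $x^*=0$, and (A2) holds because there are no constraints. For $x\ne0$, the function $f(x,\cdot)$ is a quartic with positive leading coefficient, so $S(x)\neq\varnothing$. Moreover,

$$V(x)\le f(x,1/x)=-1,\qquad f(x,y)\ge-x^2y^2\qquad(x\neq0). \tag{9}$$

If $0\ne x\in X$ and $y\in S(x)$, then (9) gives $x^2y^2\ge1$, whence $F(x,y)\ge x+1\ge0=F(0,0)$. Therefore $(0,0)$ solves BLPP.

If $x\ne0$ and $\|(x,y)\|<1/2$, then (9) gives $f(x,y)-V(x)\ge1-x^2y^2>1/2$. With $\delta=1/2$, Definition 3.1 therefore tests only points with $x=0$, where $F$ vanishes. So SLPP is partially calm at $(0,0)$.

Every $y_i\in S(0)$ equals $0$. Whatever the value of $\mu$ and the number of terms in the sum, (4) reduces to $0=\nabla_xF(0,0)=1$, which is false. Assumption (A3) fails here because, for $x\neq0$, we have $V(x)<V(0)$ while every $y\in S(x)$ satisfies $|y|\ge1/|x|$.

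## 5. CONCLUSION AND FUTURE RESEARCH

Under partial calmness and (A1)–(A3), the Kuhn-Tucker conditions of Ye and Zhu follow from one separation and two applications of the smooth Fritz-John rule. The value function enters only through comparisons of its values and is never differentiated. The compactness hypothesis (A3), implicit in the original proof, cannot be deleted. Our argument uses (A2) to make the sets $A$ and $B$ compact and to exclude abnormal multipliers. It would be interesting to know whether an equally short proof exists under weaker lower level constraint qualifications, such as those discussed in [14].
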